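# Route Overlap, Resilience, and the Size of Efficient Supply Chain Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which property of a network determines its equilibrium trade in the linear-demand supply chain model of Jiang, Lin and Nguyen. On series parallel networks, the equilibrium minimizes the expected value of $2^k$, where $k$ is the number of intermediaries shared by two random units of the good. Trade, relative to direct sale, is the reciprocal of this minimum. It is at most the probability that some route remains when intermediaries survive independently with probability $1/2$, and at least $3/4$ times that probability when they survive with probability $1/4$. We also show that if every route has at least $\ell$ intermediaries, the smallest series parallel network that retains half of the direct-sale trade has $\ell^{\gamma+o(1)}$ firms, for a constant $3.771<\gamma<3.774$. On general acyclic networks, in an extension of the model where contracts name the route, the corresponding number is $\Theta(\ell^2)$.

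## 1 Introduction

Every intermediary on the way from a producer to a market adds a markup, and every alternative route restrains those markups. Jiang, Lin and Nguyen [10] study this trade-off on series parallel graphs (SPGs). They compute an equilibrium by backward induction and show that total flow and social welfare depend on the network through a single number, the *component factor* $\lambda(G)$.

The component factor is the output of a recursion, and the recursion does not say what it measures. We ask what it measures, and how many firms it takes to keep it small.

The second question has no obvious answer. Suppose every unit must pass through at least $\ell$ intermediaries. A single line then carries at most a fraction $2^{-\ell}$ of what the producer would sell directly, and about $2^\ell$ separate lines are needed to restore half. Networks that repeatedly split and merge do far better, but every merge creates a firm with market power.

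### 1.1 Our Contribution

The *efficiency* of a network is its equilibrium flow divided by the flow under direct sale. The first three results concern SPGs and the equilibrium of [10].

- **A variational principle (Theorem 3.1).** The equilibrium distribution of goods over routes is the unique minimizer of $\mathbb E\,2^{|P\cap Q|}$, where $P,Q$ are the intermediary sets of two independent routes. The efficiency is the reciprocal of the minimum.
- **Efficiency and resilience (Theorem 4.1).** Let $\mathrm{Rel}_p(G)$ be the probability that some route remains when intermediaries survive independently with probability $p$. The efficiency lies between $\frac34\mathrm{Rel}_{1/4}(G)$ and $\mathrm{Rel}_{1/2}(G)$, whatever the size of $G$. The market model itself contains no failures.
- **A critical exponent (Theorem 4.2).** There is a constant $\gamma\in(3.771,3.774)$ with the following property. With depth at least $\ell$ and at most $\ell^\theta$ intermediaries, the best efficiency tends to $1$ if $\theta>\gamma$ and to $0$ if $1<\theta<\gamma$. We determine the exponents of both rates in terms of $\gamma$.
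- **General networks (Theorems 5.1 and 5.2).** If contracts name the route, the variational principle holds on every acyclic network with one source and one sink. Efficiency $1/2$ then takes $\Theta(\ell^2)$ firms, even when each intermediary has at most three sellers and three buyers.

### 1.2 Proof Techniques

**The variational principle.** We read the equilibrium shares as transition probabilities. The slope recursion of [10] then says that every active route has the same expected overlap with a random route. This is the optimality condition of a strictly convex program.

**Resilience.** Overlap is the second moment of a weighted count of surviving routes, which gives the upper bound. The lower bound is an induction. It uses the fact that each series composition creates a firm whose failure disconnects the component.

**The critical exponent.** We put SPGs into a normal form that is closed under substitution, so the exponent exists by submultiplicativity. A potential function bounds it from below, and a construction alternating between six and seven branches bounds it from above.

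### 1.3 Related work

The closest work is [10], which proves composition rules for $\lambda$ and observes that the single arc is the most efficient network. It does not consider route overlap, failures, or optimal networks of given depth.

Corbett and Karmarkar [6] study a line of Cournot markets, in which a tier of $k$ firms multiplies output by $k/(k+1)$. Their formula already gives order $\ell^2$ firms for complete tiers. Theorem 5.2 shows that no other topology does better in our extension, and that sparse networks achieve the same order. Hinnosaar [9] expresses multiple marginalization through paths in a network of influences among complementary monopolists. Bizzarri [4] relates markups to centrality under competition in schedules. For a single Cournot market, the link between markups and the Herfindahl index is due to Cowling and Waterson [7], and Slade [15] studies what an oligopoly maximizes. Failures in supply networks are studied in [1, 3, 8], where they are part of the firms' decision problem.

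Several of our tools come from other fields. The second moment method for random paths is standard; see Benjamini, Pemantle and Peres [2]. Lyons [12] proved that capacity and connection probability are comparable on trees. Theorem 4.1 is a counterpart for SPGs, in which a change of the survival probability is unavoidable. Second moment recursions on regular hierarchical networks appear in the study of directed polymers [11]. Building good networks by substitution goes back to Moore and Shannon [13] and Valiant [16], and our potential argument is modelled on Boppana's lower bound for amplification [5]. Lemma 3.2 is a multiplicative analogue of the Nash-Williams inequality [14].

### 1.4 Organization

Section 2 states what we use from [10]. Section 3 gives the variational principle, Section 4 treats resilience and size, and Section 5 treats general networks. Proofs are in the appendix.

## 2 Preliminaries

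### 2.1 The Model

A *network* is a finite simple directed acyclic graph with a source $s$, a sink $t$ and a set $V$ of intermediaries, each lying on an $s$–$t$ path. The source produces at unit cost $a_s$. The sink is a market with price $a_t-b_tX_t$ at total quantity $X_t$, where $a_t>a_s$ and $b_t>0$. Firms decide from upstream to downstream. We write $X_i$ for the throughput of firm $i$, $\Pi_i$ for its profit, and $B(i)$ for its set of buyers.

A *route* is a directed $s$–$t$ path, which we identify with its set of intermediaries. The *size* of $G$ is $m(G)=|V|$. Its *depth* $\ell(G)$ is the least number of intermediaries on a route.

Under direct sale the source sells $X^*=(a_t-a_s)/(2b_t)$. Social welfare equals $(a_t-a_s-b_tX_s/2)X_s$, which increases with $X_s$ on $[0,X^*]$. It therefore suffices to study $X_s/X^*$.

### 2.2 Series Parallel Graphs

An SPG is a network built from single arcs by two operations. The series composition $\mathsf S(Y,Z)$ identifies the sink of $Y$ with the source of $Z$, creating one new intermediary. The parallel composition $\mathsf P(Y,Z)$ identifies the two sources and the two sinks.

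Fix such a construction, and call the networks occurring in it *components*. Any two components are nested or have no common arc. A component contains all arcs incident to its interior nodes.

An arc $ij$ is a *shortcut* if there is another path from $i$ to $j$, and such a path is *dominated*. Let $C_P(i)$ be the set of sinks of the parallel components that have $i$ as an interior node. These are the parent-merging child nodes of [10]. In particular, $C_P(s)=C_P(t)=\emptyset$.

By the equilibrium of an SPG we always mean the one computed in [10]. We use only the following description of it.

**Theorem 2.1** ([10, Section 3, Lemma 4.1 and Appendix A.2]). *Dominated paths carry no trade, and the equilibrium is that of the shortcut-free SPG obtained by deleting them. In a shortcut-free SPG, firm $i$ sends a share $q_{ij}>0$ of its throughput to each $j\in B(i)$. There are positive numbers $b_i$ such that, with $\sigma_i=b_i+\sum_{l\in C_P(i)}b_l$,*

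$$X_s=\frac{a_t-a_s}{b_s},\qquad \Pi_i=\tfrac12\sigma_iX_i^2 .$$

*Each arc $ij$ falls into one of three cases.*

- *(SS) Firm $i$ has one buyer and $j$ has one seller. Then $C_P(i)=C_P(j)$ and $b_i=b_j+\sigma_j$.*
- *(MS) Firm $i$ has one buyer and $j$ has several sellers. Then $C_P(i)=C_P(j)\sqcup\{j\}$ and $b_i=\sigma_j$.*
- *(SM) Firm $i$ has several buyers and $j$ has one seller. Then $C_P(i)\subseteq C_P(j)$ and*
$$b_i=2\Big(b_jq_{ij}+\sum_{l\in C_P(j)\setminus C_P(i)}b_l\,q_i(l)\Big)+\sum_{l\in C_P(i)}b_l,$$
*where $q_i(l)$ is the sum of $q_{ij'}$ over the buyers $j'$ with $l\in C_P(j')$.*

The component factor is $\lambda(G)=b_s/b_t$, so $X_s/X^*=2/\lambda(G)$.

## 3 Equilibrium and Route Overlap

### 3.1 The Variational Principle

For signed measures $\mu,\rho$ on the subsets of $V$, put

$$\langle\mu,\rho\rangle=\sum_{P,Q}\mu(P)\rho(Q)\,2^{|P\cap Q|}.$$

**Definition 3.1 (Overlap).** The *overlap* of a probability distribution $\mu$ on routes is $\langle\mu,\mu\rangle$. For any network $G$, let

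$$\eta(G)=\frac1{\min_\mu\langle\mu,\mu\rangle},\qquad n(G)=\frac{\eta(G)}{1-\eta(G)}\in(0,\infty].$$

A single tier of $k$ parallel intermediaries has minimum overlap $1+1/k$, and so has $n=k$. Thus $n(G)$ is an equivalent number of competitors. We have $\eta(G)=1$ exactly when $\ell(G)=0$. Write $\delta_P$ for the point mass at $P$.

**Lemma 3.1.** *The form $\langle\cdot,\cdot\rangle$ is positive definite. Every network has a unique route distribution $\mu$ of minimum overlap. It is characterized by $\langle\delta_P,\mu\rangle\ge\langle\mu,\mu\rangle$ for all routes $P$.*

The *equilibrium route distribution* of an SPG is the law of the path that starts at $s$ and moves from $i$ to $j$ with probability $q_{ij}$. For $A\subseteq V$, let $X_A$ be $X_s$ times the probability that this route contains $A$.

**Theorem 3.1.** *In every SPG, the equilibrium route distribution is the unique distribution of minimum overlap, and*

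$$\frac{X_s}{X^*}=\frac{2}{\lambda(G)}=\eta(G).$$

*The profit of an intermediary $i$ is $b_t\sum_A X_A^2$, summed over the subsets $A$ of routes whose most upstream member is $i$.*

The intermediaries therefore earn $b_t\sum_{A\ne\emptyset}X_A^2$ in total. With one tier, only singletons contribute, and this is the Herfindahl formula. With several tiers, every set of firms that handles the same goods contributes its own squared share.

**Example 1.** Take two parallel branches. The first is a line with two intermediaries. The second has one firm, then two parallel firms, then one firm. Send a share $w$ along the first branch and split the rest equally between the other two routes. The overlap is $1+3w^2+5(1-w)^2$, with minimum $23/8$ at $w=5/8$. This recovers the share $5/8$ and the factor $\lambda=23/4$ computed for this network in the appendix of [10].

### 3.2 Factoring and Composition

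**Definition 3.2 (Factors).** Networks $G_1,\dots,G_K$ are *factors* of $G$ if their intermediary sets are disjoint subsets of that of $G$, and every route of $G$ contains a route of each $G_j$.

**Lemma 3.2.** *If $G_1,\dots,G_K$ are factors of a network $G$, then $\eta(G)\le\prod_j\eta(G_j)$.*

This gives a short derivation of the composition rules of [10]:

$$\eta(\mathsf S(Y,Z))=\tfrac12\eta(Y)\eta(Z),\qquad n(\mathsf P(Y,Z))=n(Y)+n(Z).\tag{1}$$

For the series rule, the factors $Y$, $Z$ and the joining firm give an upper bound, and concatenating independent optimal routes attains it. For the parallel rule, the least overlap with share $w$ on $Y$ is $1+w^2/n(Y)+(1-w)^2/n(Z)$, and we minimize over $w$. In terms of $n$, the series rule reads

$$\frac1{n(\mathsf S(Y,Z))}=1+\frac2{n(Y)}+\frac2{n(Z)}+\frac2{n(Y)n(Z)}.\tag{2}$$

Both compositions are increasing in $n(Y)$ and $n(Z)$.

## 4 Structural Analysis

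### 4.1 Efficiency and Resilience

Let each intermediary survive independently with probability $p$. Recall that $\mathrm{Rel}_p(G)$ is the probability that all intermediaries of some route survive.

**Theorem 4.1.** *Every SPG satisfies*

$$\tfrac34\,\mathrm{Rel}_{1/4}(G)\le\eta(G)\le \mathrm{Rel}_{1/2}(G)\qquad\text{and}\qquad \mathrm{Rel}_{1/4}(G)\le 1-e^{-n(G)}.$$

Along a sequence of SPGs, efficiency tending to $1$ thus forces $\mathrm{Rel}_{1/2}\to1$. Conversely, $\mathrm{Rel}_{1/4}\to1$ forces efficiency to tend to $1$. The gap between the two survival probabilities cannot be closed, even at the cost of a constant factor.

**Proposition 4.1.** *For every $p<1/2$ there is a sequence of SPGs with $\eta\ge1/2$ and $\mathrm{Rel}_p\to0$. There is also a sequence of SPGs with $\mathrm{Rel}_{3/8}\ge3/4$ and $\eta\to0$.*

### 4.2 Efficiency and Network Size

Let $\eta^*(\ell,m)$ be the largest efficiency of an SPG with depth at least $\ell$ and size at most $m$.

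**Theorem 4.2.** *There is a constant $\gamma$ with*

$$3.771<\log_2(8+4\sqrt2)\le\gamma\le\log_2 13.675<3.774$$

*for which the following hold.*

*(a) Every SPG of positive depth satisfies $m(G)\ge2^{-10}\,n(G)\,\ell(G)^\gamma$. The least size of an SPG with depth at least $\ell$ and $n(G)\ge\nu$ is $\nu\,\ell^{\gamma+o(1)}$ as $\ell\to\infty$, uniformly in $\nu\ge1$.*

*(b) For fixed $\theta>1$, as $\ell\to\infty$,*

$$\ln\frac1{\eta^*(\ell,\ell^\theta)}=\begin{cases}\ell^{(\gamma-\theta)/(\gamma-1)+o(1)}&\text{if }\theta\le\gamma,\\ \ell^{\gamma-\theta+o(1)}&\text{if }\theta\ge\gamma.\end{cases}$$

We would like to define $\gamma$ by substituting efficient networks into one another. Substituting for an arc loses efficiency, because an arc has $n=\infty$. We substitute for firms instead.

**Definition 4.1 (Normal Form).** Let $F$ be the network $s\to v\to t$, so that $n(F)=1$. A *normal network* is an SPG together with a construction from copies of $F$ by series and parallel compositions. The intermediaries of these copies are its *leaves*. We write $L(H)$ for the number of leaves of $H$, and $D(H)$ for the least number of leaves on a route.

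A normal network has depth at least $D(H)$ and size at most $2L(H)-1$. Passing to normal form costs only constant factors.

**Lemma 4.1.** *For every SPG $G$ of positive depth there is a normal network $H$ with $n(H)\ge n(G)$, $L(H)\le2m(G)$ and $D(H)\ge\ell(G)/4$.*

For an integer $d\ge1$, let $M(d)$ be the least number of leaves of a normal network with $n\ge1$ and $D\ge d$. It is finite, since we may take many parallel copies of a line. Define

$$\gamma=\inf_{d\ge2}\frac{\ln M(d)}{\ln d}.$$

**Lemma 4.2.** *We have $d^\gamma\le M(d)\le d^{\gamma+o(1)}$ and $\log_2(8+4\sqrt2)\le\gamma\le\log_2 13.675$.*

The construction behind the upper bound puts two copies of the current network in series, and then six or seven copies of the result in parallel. It keeps the equivalent number of competitors close to $\sqrt2$ at every scale.

For part (b) of the theorem, we also need to cut a network into shallower ones.

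**Lemma 4.3.** *If an SPG has depth at least $\ell_1+\dots+\ell_K$, for nonnegative integers $\ell_j$, then it has series parallel factors $G_1,\dots,G_K$ with $\ell(G_j)\ge\ell_j$.*

## 5 Equilibrium in General Networks

Overlap is defined on every network. We give it an economic meaning there by letting each contract name the route of the goods. This is an extension of the model, and we make no claim about the original game of [10] outside SPGs.

Let $f=(f_P)\ge0$ be the quantities on the routes. Write $\pi_{i,P}(f)$ for the price that firm $i$ receives for goods on route $P$. Its revenue is $r_i(f)=\sum_P f_P\,\pi_{i,P}(f)$, summed over the routes through $i$.

As in successive Cournot competition, prices are defined backwards. The last firm on $P$ receives the market price. A firm followed on $P$ by an intermediary $j$ receives $j$'s marginal revenue $\partial r_j/\partial f_P$. A *routed equilibrium* is a vector $f$ that maximizes the source's profit $r_s(f)-a_s\sum_Pf_P$.

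**Theorem 5.1.** *Every network has a unique routed equilibrium, namely $f=\eta(G)X^*\mu$, where $\mu$ minimizes overlap. At $f$, each intermediary maximizes its profit, given its input prices and the quantities on routes that avoid it.*

By Theorem 3.1, the two models have the same flows on SPGs. In the routed model, adding arcs or firms never reduces flow or welfare, since it only enlarges the set of route distributions.

**Theorem 5.2.** *Every network of depth $\ell\ge1$ and size $m$ satisfies*

$$\eta\le(1+\ell/m)^{-\ell}\le\frac1{1+\ell^2/m}.$$

*If $m=3^k\ell$ for an integer $k$ with $3^k>2\ell$, there is a network of depth $\ell$ and size $m$ with $\eta\ge1-2\ell^2/m$ in which each intermediary has at most three sellers and three buyers.*

Thus $\Theta(\ell^2)$ firms are necessary and sufficient for efficiency $1/2$. By Theorem 4.2(b), an SPG with that many firms has efficiency at most $\exp(-\ell^{0.63})$ for large $\ell$.

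The upper bound $\eta\le\mathrm{Rel}_{1/2}$ holds on every network, by the same proof. The lower bound does not. Take $\ell$ tiers of width $w=\lceil\sqrt\ell\,\rceil$, with consecutive tiers completely connected. Then $\eta\le(1+1/w)^{-\ell}\to0$, while $\mathrm{Rel}_p\ge1-\ell(1-p)^w\to1$ for every $p>0$.

## 6 Conclusion

The component factor measures the overlap that two trading routes cannot avoid. On SPGs, this ties market power to resilience, and keeping the overlap bounded at depth $\ell$ takes about $\ell^{3.77}$ firms.

We have not determined two constants exactly. The first is $\gamma$, for which our bounds differ by less than $0.002$. The recursive construction would attain the lower bound with $4+2\sqrt2$ branches at each step, which is not an integer. The second is the supremum of the $p$ for which $\mathrm{Rel}_p=O(\eta)$ on SPGs. It lies between $1/4$ and $3/8$.

# Appendix

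## A Proofs in Section 3

### A.1 Proof of Lemma 3.1

Since $2^{|P\cap Q|}$ counts the common subsets of $P$ and $Q$,

$$\langle\mu,\mu\rangle=\sum_{A\subseteq V}\Big(\sum_{P\supseteq A}\mu(P)\Big)^2.\tag{3}$$

If $\mu\ne0$, an inclusion-maximal set in its support contributes a positive term. So the form is positive definite, and it has a unique minimizer on the simplex of route distributions. By convexity, $\mu$ is that minimizer exactly when the directional derivative $2\langle\delta_P-\mu,\mu\rangle$ is nonnegative for every route $P$. ∎

### A.2 Proof of Theorem 3.1

Assume first that $G$ is shortcut-free.

**Two buyers of the same firm.** Let $j\ne j'$ be buyers of $i$. The smallest component containing $ij$ and $ij'$ has the form $W=\mathsf P(Y,Z)$, with source $i$, where $ij$ lies in $Y$ and $ij'$ lies in $Z$. Call its sink $h=h(j,j')$. The nodes $j,j'$ each have one seller and $h$ has several. Hence $j$ is interior to $Y$ and $j'$ is interior to $Z$.

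A parallel component with $j$ in its interior either lies in $Y$ or contains $W$. In the first case, its sink is $h$ or is interior to $Y$. In the second case, its sink is $h$ or belongs to $C_P(h)$. Conversely, a component with $h$ in its interior contains arcs of both $Y$ and $Z$, and hence contains $W$.

It follows that $C_P(j)$ consists of $h$, the set $C_P(h)$, and some interior nodes of $Y$. The same holds for $j'$ and $Z$. Therefore $C_P(j)\cap C_P(j')=\{h\}\sqcup C_P(h)$, and

$$\sum_{l\in C_P(j)\cap C_P(j')}b_l=\sigma_{h(j,j')}.\tag{4}$$

**A single recursion.** Put $h(j,j)=j$. We claim that for every arc $ij$,

$$\sigma_i=2\sum_{j'\in B(i)}q_{ij'}\,\sigma_{h(j,j')}.\tag{5}$$

In cases (SS) and (MS), Theorem 2.1 gives $\sigma_i=2\sigma_j$, which is (5). In case (SM), we have $q_i(l)=1$ for $l\in C_P(i)$, so

$$\frac{\sigma_i}2=b_jq_{ij}+\sum_{l\in C_P(j)}b_l\,q_i(l)=q_{ij}\sigma_j+\sum_{j'\ne j}q_{ij'}\sum_{l\in C_P(j)\cap C_P(j')}b_l .$$

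Now (4) gives (5).

**Equal overlap on all routes.** Let $Q_i$ be the random path from $i$ to $t$ with transition probabilities $q$. For a fixed path $R$ from $i$ to $t$, let $N(R,Q_i)$ count their common nodes other than $t$. We show in reverse topological order that

$$\mathbb E\,2^{N(R,Q_i)}=\sigma_i/b_t\qquad\text{for every such }R.\tag{6}$$

This holds at $t$. Otherwise, let $R$ begin with $ij$, and condition on $Q_i$ beginning with $ij'$. The paths share $i$, and their next common node is $h(j,j')$. By the Markov property and induction, the conditional expectation is $2\sigma_{h(j,j')}/b_t$. Averaging over $j'$ and using (5) proves (6).

Take $i=s$ and remove the factor $2$ contributed by $s$. The equilibrium route distribution $\mu$ then satisfies $\langle\delta_P,\mu\rangle=\lambda(G)/2$ for every route $P$. Averaging over $P$ gives $\langle\mu,\mu\rangle=\lambda(G)/2$. By Lemma 3.1, $\mu$ is the minimizer.

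**Profits.** For an intermediary $i$, average (6) over $R$ distributed as $Q_i$, and expand as in (3). This gives

$$\frac{\sigma_i}{2b_t}=\sum_{A\subseteq V\setminus\{i\}}\Pr(A\subseteq Q_i)^2 .$$

Only sets $A$ of descendants of $i$ contribute, and for these $X_i\Pr(A\subseteq Q_i)=X_{A\cup\{i\}}$. Multiplying by $b_tX_i^2$ gives the profit formula.

**Shortcuts.** For a general SPG, let $\mu$ be the equilibrium route distribution of the reduced network. A path dominated by an arc $ij$ lies in a component with terminals $i,j$. So a route that visits one of its interior nodes passes through $i$ and $j$, and can be shortened using $ij$.

Repeating this, every route $P$ contains a route $P'$ of the reduced network. Hence $\langle\delta_P,\mu\rangle\ge\langle\delta_{P'},\mu\rangle=\langle\mu,\mu\rangle$, and Lemma 3.1 applies again. For deleted firms, both sides of the profit formula vanish. ∎

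### A.3 Proof of Lemma 3.2

Let $Q_j$ be independent routes drawn from the optimal distributions of the $G_j$, and let $\rho$ be the law of their union. Put $\kappa=\prod_j\eta(G_j)^{-1}$. Since the intermediary sets are disjoint, $\langle\rho,\rho\rangle=\kappa$.

Every route $P$ of $G$ contains a route of each $G_j$, so Lemma 3.1 gives

$$\langle\delta_P,\rho\rangle=\prod_j\mathbb E\,2^{|P\cap Q_j|}\ge\kappa.$$

For any route distribution $\mu$ of $G$, the Cauchy–Schwarz inequality now yields $\kappa^2\le\langle\mu,\rho\rangle^2\le\kappa\langle\mu,\mu\rangle$. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 4.1

**Upper bound.** Take $p=1/2$, let $\mu$ minimize overlap, and put

$$U=\sum_P\mu(P)\,2^{|P|}\,\mathbf 1[P\text{ survives}].$$

Then $\mathbb EU=1$ and

$$\mathbb EU^2=\sum_{P,Q}\mu(P)\mu(Q)\,2^{|P|+|Q|-|P\cup Q|}=\langle\mu,\mu\rangle.$$

Hence $\mathrm{Rel}_{1/2}(G)\ge\Pr(U>0)\ge(\mathbb EU)^2/\mathbb EU^2=\eta(G)$.

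**Lower bound.** For $0<x\le\infty$, with the limiting values at $\infty$,

$$\frac x{1+x}\le1-e^{-x}\le\frac43\cdot\frac x{1+x}.\tag{7}$$

The left inequality is $e^x\ge1+x$. For the right one, put $w=e^{-x/2}$. The trapezoid rule with two intervals overestimates the integral of a convex function, so

$$\frac{1+x}{x}(1-e^{-x})=1-w^2+\int_0^1e^{-xy}\,dy\le1-w^2+\frac{(1+w)^2}4=\frac43-\frac34\Big(w-\frac13\Big)^2 .$$

Write $\mathrm{Rel}=\mathrm{Rel}_{1/4}$. We prove $\mathrm{Rel}(G)\le1-e^{-n(G)}$ by induction on the construction of $G$. By (7), this inequality implies $\mathrm{Rel}(G)\le\frac43\eta(G)$.

For a single arc, both sides equal $1$. If $G=\mathsf P(Y,Z)$, then by (1),

$$1-\mathrm{Rel}(G)=(1-\mathrm{Rel}(Y))(1-\mathrm{Rel}(Z))\ge e^{-n(Y)-n(Z)}=e^{-n(G)}.$$

If $G=\mathsf S(Y,Z)$, the joining firm must survive. By (1) and (7),

$$\mathrm{Rel}(G)=\tfrac14\mathrm{Rel}(Y)\mathrm{Rel}(Z)\le\tfrac49\eta(Y)\eta(Z)\le\eta(G)\le1-e^{-n(G)}.\qquad∎$$

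### B.2 Proof of Proposition 4.1

A line with $\ell$ intermediaries has $n=1/(2^\ell-1)$. So $2^\ell$ such lines in parallel have $\eta\ge1/2$, while $\mathrm{Rel}_p\le(2p)^\ell$.

For the second claim, (2) gives

$$n(\mathsf S(H,H))=g(n(H)),\qquad g(x)=\frac{x^2}{x^2+4x+2}\le\frac{x}{4+2\sqrt2}.\tag{8}$$

Let $G_0$ be an arc, and let $G_{j+1}$ consist of six parallel copies of $\mathsf S(G_j,G_j)$. Then $n(G_1)=6$. Since $6<4+2\sqrt2$, (8) shows that $n(G_j)\to0$.

On the other hand, $\mathrm{Rel}_{3/8}(G_0)=1$. If $\mathrm{Rel}_{3/8}(G_j)\ge3/4$, then

$$\mathrm{Rel}_{3/8}(G_{j+1})\ge1-\Big(1-\frac38\cdot\frac9{16}\Big)^6=1-\Big(\frac{101}{128}\Big)^6>\frac34.\qquad∎$$

### B.3 Proof of Lemma 4.1

By induction, we construct two normal networks $H_G,H'_G$, each with at most $2m(G)$ leaves, such that

$$n(H_G)\ge n(G),\qquad 4D(H_G)\ge\ell(G)+2,$$

$$n(H'_G)\ge n(G)/2,\qquad 4D(H'_G)\ge\ell(G)+3.$$

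If $G=\mathsf P(Y,Z)$, both parts have positive depth. Take $H_G=\mathsf P(H_Y,H_Z)$ and $H'_G=\mathsf P(H'_Y,H'_Z)$.

If $G=\mathsf S(Y,Z)$, then $\ell(G)=\ell(Y)+\ell(Z)+1$ and $m(G)=m(Y)+m(Z)+1$. There are three cases.

- **Both parts have depth zero.** Then $\ell(G)=n(G)=1$. Take $H_G=H'_G=F$.
- **Both parts have positive depth.** Take $H_G=H'_G=\mathsf S(H_Y,H_Z)$. Monotonicity gives $n(H_G)\ge n(G)$, and $4D(H_G)\ge\ell(Y)+\ell(Z)+4=\ell(G)+3$.
- **Exactly one part, say $Y$, has depth zero.** By (2), $1/n(G)=1+2/n(Z)$. Take $H_G=H'_Z$. Then $n(H_G)\ge n(Z)/2\ge n(G)$ and $4D(H_G)\ge\ell(Z)+3=\ell(G)+2$.

  Take $H'_G=\mathsf S(\mathsf P(F,F),H_Z)$. By (2), $1/n(H'_G)\le2+3/n(Z)\le2/n(G)$. Also $4D(H'_G)\ge\ell(Z)+6\ge\ell(G)+3$.

Each series step adds one intermediary to $G$ and at most two leaves, so the bound on the number of leaves is preserved. ∎

### B.4 Proof of Lemma 4.2

**Existence of the exponent.** The bound $M(d)\ge d^\gamma$ holds by definition. Take optimal networks for $M(d_1)$ and $M(d_2)$, and replace each copy of $F$ in the first by the second. By monotonicity, the result has $n\ge1$. Hence $M(d_1d_2)\le M(d_1)M(d_2)$.

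Given $\varepsilon>0$, choose $d_0\ge2$ with $M(d_0)\le d_0^{\gamma+\varepsilon}$. Since $M$ is nondecreasing,

$$M(d)\le M(d_0)^{\lceil\log_{d_0}d\rceil}\le(d_0d)^{\gamma+\varepsilon}.$$

**Lower bound.** Let $\alpha=\log_2(8+4\sqrt2)$. We first prove that for $u,v>0$,

$$2(u^\alpha+v^\alpha)+(4+4\sqrt2)(uv)^{\alpha/2}\ge(u+v)^\alpha.\tag{9}$$

By symmetry and homogeneity, assume $u=e^x$ and $v=e^{-x}$ with $x\ge0$. Then (9) reads

$$4\cosh\alpha x+2^\alpha-4\ge2^\alpha\cosh^\alpha x.$$

Equality holds at $x=0$. Comparing derivatives, it suffices to show $4\sinh\alpha x\ge2^\alpha\cosh^{\alpha-1}x\,\sinh x$. With $\tau=\tanh x$,

$$\frac{\sinh\alpha x}{\cosh^\alpha x}=\frac{(1+\tau)^\alpha-(1-\tau)^\alpha}2=\alpha\int_0^\tau\frac{(1+y)^{\alpha-1}+(1-y)^{\alpha-1}}2\,dy\ge\alpha\tau,$$

by convexity of $z^{\alpha-1}$. Since $4\alpha>15>2^\alpha$, (9) follows.

We now show by induction that every normal network satisfies

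$$L(H)\ge n(H)\,D(H)^\alpha.\tag{10}$$

This holds for $F$. Parallel composition preserves it, because $L$ and $n$ add while $D$ takes the minimum.

Let $H=\mathsf S(H_1,H_2)$, and put $n_i=n(H_i)$ and $A_i=D(H_i)^\alpha$. By (2) and the AM–GM inequality,

$$\begin{aligned}\frac{L(H)}{n(H)}&\ge(A_1n_1+A_2n_2)\Big(1+\frac2{n_1}+\frac2{n_2}+\frac2{n_1n_2}\Big)\\&=2(A_1+A_2)+\Big(A_1n_1+\frac{2A_2}{n_1}\Big)+\Big(A_2n_2+\frac{2A_1}{n_2}\Big)+2\Big(\frac{A_1n_1}{n_2}+\frac{A_2n_2}{n_1}\Big)\\&\ge2(A_1+A_2)+(4+4\sqrt2)\sqrt{A_1A_2}.\end{aligned}$$

By (9), this is at least $(D(H_1)+D(H_2))^\alpha=D(H)^\alpha$. This proves (10). Hence $M(d)\ge d^\alpha$ and $\gamma\ge\alpha$.

**Upper bound.** Let $I=[1.31,1.53]$. The function $g$ in (8) is increasing and maps $I$ into $[0.191,0.224]$. For $x\in I$, put $k(x)=7$ if $7g(x)\le1.53$, and $k(x)=6$ otherwise.

In either case $k(x)g(x)\in I$. In the first case, $7g(x)\ge1.337$. In the second case, $1.31<\frac67\cdot1.53<6g(x)\le1.344$.

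Let $H_0$ be $F$ in parallel with three copies of $\mathsf S(F,F)$. Then $n(H_0)=10/7\in I$ and $D(H_0)=1$. Given $H_j$ with $x=n(H_j)\in I$, let $H_{j+1}$ consist of $k(x)$ parallel copies of $\mathsf S(H_j,H_j)$. Then $n(H_{j+1})\in I$, $D(H_{j+1})=2D(H_j)$, and

$$\frac{L(H_{j+1})/n(H_{j+1})}{L(H_j)/n(H_j)}=\frac{2x}{g(x)}=2x+8+\frac4x\le13.675.$$

The last inequality holds at both endpoints of $I$, and hence on $I$ by convexity. Therefore $2^{j\gamma}\le M(2^j)\le L(H_j)=O(13.675^j)$, which gives $\gamma\le\log_213.675$. ∎

### B.5 Proof of Lemma 4.3

By iteration, it suffices to treat $K=2$. If some $\ell_j$ is zero, take a single arc for that factor and $G$ for the other. Otherwise we use induction on the construction of $G$.

If $G=\mathsf P(Y,Z)$, factor both parts with depths $(\ell_1,\ell_2)$ and take $G_j=\mathsf P(Y_j,Z_j)$. These graphs are simple because the depths are positive.

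If $G=\mathsf S(Y,Z)$ and $\ell_1\le\ell(Y)$, factor $Y$ with depths $(\ell_1,\ell(Y)-\ell_1)$. Take $G_1=Y_1$ and $G_2=\mathsf S(Y_2,Z)$, with the same joining firm as in $G$. Then $\ell(G_2)\ge\ell(G)-\ell_1\ge\ell_2$.

If $G=\mathsf S(Y,Z)$ and $\ell_1>\ell(Y)$, factor $Z$ with depths $(\ell_1-\ell(Y)-1,\ell_2)$. Take $G_1=\mathsf S(Y,Z_1)$, again with the same joining firm, and $G_2=Z_2$. ∎

### B.6 Proof of Theorem 4.2

The bounds on $\gamma$ are in Lemma 4.2. That lemma also supplies the following networks. For each $\beta>\gamma$ there is a constant $C$ such that, for every integer $d\ge1$, some SPG $W_d$ has

$$\ell(W_d)\ge d,\qquad n(W_d)\ge1,\qquad m(W_d)\le Cd^\beta-1.$$

**Part (a).** An SPG $G$ of positive depth consists of one or more series compositions placed in parallel, each of depth at least $\ell(G)$. Both $m$ and $n$ add over these parts. We may therefore assume that $G$ is a series composition, so that $n(G)\le1$ by (2).

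Take $\lceil1/n(G)\rceil\le2/n(G)$ parallel copies of the network from Lemma 4.1. The result is normal and has $n\ge1$ and $D\ge\ell(G)/4$. Hence

$$\frac{4m(G)}{n(G)}\ge M(\lceil\ell(G)/4\rceil)\ge(\ell(G)/4)^\gamma.$$

Since $\gamma<4$, the stated inequality follows. For the matching upper bound, take $\lceil\nu\rceil$ parallel copies of $W_\ell$ and let $\beta\downarrow\gamma$.

**Part (b), lower bound on the loss.** Let $G$ have depth at least $\ell$ and size at most $m=\ell^\theta$, and let $1\le K\le\ell$ be an integer. By Lemma 4.3, $G$ has $K$ series parallel factors of depth at least $\lfloor\ell/K\rfloor\ge\ell/(2K)$. Their sizes $m_j$ sum to at most $m$.

Put $c=2^{-14}$. Apply Lemma 3.2, the identity $1/\eta=1+1/n$, and part (a). Since $x\mapsto\ln(1+a/x)$ is convex and decreasing for $a>0$, we obtain

$$\ln\frac1{\eta(G)}\ge\sum_{j=1}^K\ln\Big(1+\frac{c(\ell/K)^\gamma}{m_j}\Big)\ge K\ln\Big(1+\frac{c\,\ell^{\gamma-\theta}}{K^{\gamma-1}}\Big).$$

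For $\theta\ge\gamma$, take $K=1$, which gives at least $\frac c2\ell^{\gamma-\theta}$. For $\theta<\gamma$, take $K=\lfloor\ell^{(\gamma-\theta)/(\gamma-1)}\rfloor$, which gives at least $K\ln(1+c)$.

**Part (b), constructions.** If $\theta>\gamma$, choose $\beta\in(\gamma,\theta)$ and take $\lfloor m/(C\ell^\beta)\rfloor$ parallel copies of $W_\ell$. Then $\ln(1/\eta)\le1/n=O(\ell^{\beta-\theta})$.

If $1<\theta\le\gamma$, choose $\beta>\gamma$ and put

$$d=\Big\lfloor\Big(\frac m{2C\ell}\Big)^{1/(\beta-1)}\Big\rfloor,\qquad K=\lceil\ell/d\rceil.$$

For large $\ell$ we have $1\le d\le\ell$, so $K\le2\ell/d$. Place $K$ copies of $W_d$ in series. The depth is at least $\ell$, and the size is at most $KCd^\beta\le m$. By (1), the efficiency is at least $4^{-K}$, so $\ln(1/\eta)=O(\ell^{(\beta-\theta)/(\beta-1)})$.

In both cases, letting $\beta\downarrow\gamma$ completes the proof. ∎

## C Proofs in Section 5

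### C.1 Proof of Theorem 5.1

For a firm $i$ on route $P$, let $P_{>i}$ be the set of intermediaries after $i$. We show in reverse topological order that

$$\pi_{i,P}(f)=a_t-b_t\sum_Qf_Q\,2^{|P_{>i}\cap Q|}.\tag{11}$$

If $i$ is the last firm on $P$, this is the market price. Otherwise, let $j$ follow $i$ on $P$. For two routes $R,Q$ through $j$, acyclicity gives

$$R_{>j}\cap Q=R_{>j}\cap Q_{>j}=Q_{>j}\cap R.\tag{12}$$

Differentiating $r_j$, and using (12) together with (11) at $j$, we obtain

$$\frac{\partial r_j}{\partial f_P}=a_t-b_t\sum_Qf_Q\,2^{|P_{>j}\cap Q|}\big(1+\mathbf 1[j\in Q]\big).$$

Since $P_{>i}=\{j\}\cup P_{>j}$, this is (11) at $i$.

By (12), the Hessian of $r_j$ in the quantities on routes through $j$ has entries $-2b_t\,2^{|R_{>j}\cap Q_{>j}|}$. It is negative semidefinite by Lemma 3.1. Input prices equal marginal revenues, so $j$ is maximizing its profit.

At the source, (11) gives the profit

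$$(a_t-a_s)\sum_Pf_P-b_t\langle f,f\rangle.$$

Write $f=X\mu$, where $\mu$ is a route distribution. The profit becomes $(a_t-a_s)X-b_tX^2\langle\mu,\mu\rangle$. It is maximized exactly when $\mu$ minimizes overlap and $X=X^*/\langle\mu,\mu\rangle$. ∎

### C.2 Proof of Theorem 5.2

**Upper bound.** For $1\le j\le\ell$, let $m_j$ count the intermediaries at directed distance $j$ from $s$. Distance rises by at most one along an arc, and $t$ has distance $\ell+1$. So every route meets each of these $\ell$ disjoint sets. Viewed as single tiers of parallel firms, they are factors of $G$. By Lemma 3.2 and convexity,

$$\frac1{\eta(G)}\ge\prod_{j=1}^\ell\Big(1+\frac1{m_j}\Big)\ge\Big(1+\frac\ell m\Big)^\ell\ge1+\frac{\ell^2}m .$$

**Construction.** We use a layered de Bruijn graph. Take $\ell$ tiers, each a copy of $\{0,1,2\}^k$. Join $s$ to the whole first tier, and the whole last tier to $t$. Between consecutive tiers, join $w_1\cdots w_k$ to $w_2\cdots w_kz$ for each letter $z$.

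Routes correspond to words of length $\ell+k-1$. Let $\mu$ be uniform on them. Two independent routes meet in tier $j$ exactly when their words agree in positions $j,\dots,j+k-1$. Hence they meet in all of the tiers $j_1<\dots<j_r$ with probability

$$3^{-k}\prod_{a=1}^{r-1}3^{-\min(k,\,j_{a+1}-j_a)}.$$

The overlap is the sum of these probabilities over all sets of tiers, with the empty set contributing $1$.

Put $\varepsilon=\ell3^{-k}=\ell^2/m<1/2$. Summing over $j_1$ contributes a factor of at most $\varepsilon$. Summing over each gap contributes a factor of at most $\sum_{y=1}^{\ell}3^{-\min(k,y)}\le\frac12+\varepsilon$. Therefore

$$\langle\mu,\mu\rangle\le1+\varepsilon\sum_{r\ge1}\Big(\frac12+\varepsilon\Big)^{r-1}=\frac1{1-2\varepsilon},$$

and so $\eta\ge1-2\ell^2/m$. ∎
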